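\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont}
\usepackage[colorlinks]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand\PR{\mathds{P}}
\newcommand\EXP{\mathds{E}}
\newcommand\IND{\mathds{1}}
\newcommand\reals{\mathds{R}}
\newcommand\integers{\mathds{Z}}
\newcommand\BLANK{\mathfrak{E}}
\newcommand\TR{\top}

\begin{document}

\title{The gain of event-triggered over source-blind remote estimation when the
channel state is hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean-square estimation of a vector Gauss--Markov source over a
packet-drop channel with power control. The channel state is an arbitrary random
process that is independent of the source and unaffected by transmissions. We
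ask how much more power a transmitter needs if it chooses its power levels
without looking at the source, when its distortion must stay within a constant
factor of that of a given event-triggered strategy. In the worst case over
sources and channels, the answer depends on the feedback. If states and
acknowledgments are fed back with one-step delay, every factor above one
suffices. If there are no acknowledgments, if they carry the state but may be
late or lost, or if the transmitter is on--off, the factor is exactly three. In
these three cases, event triggering reduces the optimal sum of power and
distortion by a factor of at most $43/11$, and sometimes by nearly three. If the
transmitter has three or more power levels and receives only acknowledgments, no
finite factor suffices, because an event-triggered transmitter can probe the
channel when its error is small. This effect is present on a standard channel.
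For a scalar source and Rayleigh block fading with block length $L$ and
acknowledgments only, the ratio of the optimal costs lies between $\sqrt{L/10}$
and $\sqrt{\pi L/2}$ in the limit of large source variance.
\end{abstract}

\section{Introduction}

\subsection{Motivation and literature overview}

A sensor that reports a Markov process over a wireless link can choose its
transmit power in two ways. An \emph{event-triggered} sensor looks at the
realization of the process and spends power when the estimation error is large.
A \emph{source-blind} sensor, or blind sensor for short, uses only the clock and
what it knows about the channel. Periodic, variance-based~\cite{TD,LDQ} and
age-based~\cite{YBS} strategies are all blind. Designing a blind strategy is a
single-agent problem. Designing an event-triggered one is a team problem, since
the absence of a packet tells the receiver something about the source. It is
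therefore natural to ask how much the harder design can gain.

Much is known about the structure of optimal event-triggered strategies. For
scalar sources and noiseless channels, a threshold transmitter and a Kalman-like
estimator are jointly optimal~\cite{LM,NBTV}. Ren et al.~\cite{Ren} treat power
control over a fading channel whose current state is known. Chakravorty and
Mahajan~\cite{CM}, whose paper is our starting point, treat a Markov channel
whose state is fed back with one-step delay together with an acknowledgment.
Later work weakens the feedback. An on--off transmitter that learns a
Gilbert--Elliott channel from acknowledgments is studied in~\cite{DS,DSB}, and
unreliable acknowledgments are studied in~\cite{SAB}.

The size of the gain has been computed for particular systems. \AA str\"om and
Bernhardsson~\cite{AB} showed that, for an integrator with a perfect link,
event-based sampling has one third of the error of periodic sampling at the same
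rate. Sun, Polyanskiy and Uysal~\cite{SPU} compare the two kinds of sampling for
a Wiener process and a channel with random delay. Chen, Liao and Saeedi
Bidokhti~\cite{CLS} find a gain close to three for random walks on a collision
channel. These calculations do not bound the gain for general dynamics, or for a
channel that the transmitter has to learn.

In this paper we give bounds that are uniform over sources and channels, and we
identify a common feedback structure for which no such bound exists. The gain is
bounded with full feedback and bounded with no feedback. It is unbounded in
between, when a power-controlled transmitter receives only acknowledgments.

Three ideas come from other areas. The ratio that we study is an
\emph{adaptivity gap} in the sense of~\cite{DGV}, and running an adaptive policy
on an independent sample to obtain a non-adaptive one is a known device in
stochastic probing~\cite{GNS}. The construction in Theorem~\ref{thm:one} is a
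form of systematic sampling~\cite{Madow}. Exploring when mistakes are cheap is
the principle behind opportunistic bandits~\cite{WGL}.

\subsection{Contributions}

All results concern linear sources, quadratic distortion, and channels whose
state is independent of the source and unaffected by transmissions. The noise is
Gaussian unless stated otherwise.
\begin{enumerate}
  \item We prove a lower bound on the error of any transmitter and any receiver
    in terms of the conditional probabilities, given the channel realization, of
    runs of missing packets (Lemma~\ref{lem:key}).
  \item Suppose that there are no acknowledgments, or that every acknowledgment
    carries the channel state, or that the transmitter is on--off. We convert
    any strategy into a blind one with at most $3$ times the transmission cost
    and $13$ times the distortion, or at most $4$ times the transmission cost
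    and $3$ times the distortion (Theorem~\ref{thm:three}). The first bound
    holds for log-concave noise with $81$ in place of $13$.
  \item We show that the factor $3$ in transmission cost cannot be lowered,
    however large a constant is allowed in the distortion
    (Theorem~\ref{thm:converse}). With the feedback of~\cite{CM}, it can be
    lowered to any number above $1$ (Theorem~\ref{thm:one}).
  \item With acknowledgments only, we show that the gain is unbounded already
    for three power levels and two channel states (Theorem~\ref{thm:infinite}).
    For scalar sources over Rayleigh block fading, in the limit of large source
    variance, its order is the square root of the block length
    (Theorem~\ref{thm:rayleigh}).
\end{enumerate}

\subsection{Notation}

We write $X_{i:j}$ for $(X_i,\dots,X_j)$, $x_+$ for $\max(x,0)$, $|x|$ for the
Euclidean norm and $\IND\{\cdot\}$ for an indicator. For a finite set $H$, $|H|$
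is its size. All spaces are standard Borel and all maps are measurable.

\subsection{The communication system}

\subsubsection{Source model}
The source takes values in $\reals^d$. It starts at $X_0=0$ and follows
\[
  X_t = AX_{t-1}+W_t,\qquad t\ge1,
\]
where $A$ is any matrix and the $W_t$ are i.i.d.\ with mean zero. The noise is
Gaussian, possibly degenerate, unless we say that it is log-concave. When $d=1$
we write $a$ for $A$.

\subsubsection{Channel model}
The channel has a state process $\{S_t\}_{t\ge0}$ and produces side information
$\{O_t\}_{t\ge1}$. The joint law of $(S,O)$ is arbitrary. The power level $U_t$
lies in a closed set $\mathbb U\subseteq[0,\infty)$ that contains $0$. A packet
sent at level $u$ in state $s$ is dropped with probability $p(s,u)$, which is
non-increasing in $u$ and satisfies $p(s,0)=1$. We represent the reception
indicator as
\begin{equation}\label{eq:R}
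  R_t=\IND\{\xi_t>p(S_t,U_t)\},
\end{equation}
where the $\xi_t$ are i.i.d.\ uniform on $(0,1)$. The output is $Y_t=X_t$ if
$R_t=1$, and the erasure symbol $\BLANK$ otherwise. We say that slot $t$ is
\emph{lost} if $R_t=0$, whether or not a packet was sent. We call
$\Theta=(S,O,\xi)$ the \emph{channel realization}.

\subsection{The decision makers and the information structure}

The transmitter and the receiver share a random seed $\Omega$. The objects
$(S,O)$, $\xi$, $W$ and $\Omega$ are mutually independent. The side information
$O_{1:t}$ determines a set $K_t\subseteq\{1,\dots,t-1\}$, increasing in $t$, of
slots whose acknowledgments have reached the transmitter. A \emph{strategy}
$(f,g)$ consists of rules
\[
  U_t=f_t\bigl(X_{1:t},O_{1:t},(R_j)_{j\in K_t},\Omega\bigr),\qquad
  \hat X_t=g_t(Y_{1:t},S_{0:t},O_{1:t},\Omega).
\]
It is \emph{blind} if no $f_t$ depends on $X_{1:t}$. The \emph{Kalman-like
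estimator} $g^\circ$ starts at $\hat X_0=0$ and sets $\hat X_t=Y_t$ if $R_t=1$
and $\hat X_t=A\hat X_{t-1}$ otherwise.

We consider four classes of systems.
\begin{enumerate}
  \item[(F1)] \emph{Prompt state feedback:} $O_t=S_{t-1}$ and
    $K_t=\{1,\dots,t-1\}$. This is the information structure of~\cite{CM}.
  \item[(F2)] \emph{Acknowledgments, if any, carry the state:} $O_{1:t}$
    determines $S_j$ for every $j\in K_t$. This class contains (F1), its
    versions with delayed or lossy feedback, and all systems with
    $K_t=\emptyset$, whatever their side information.
  \item[(F3)] \emph{On--off transmitter:} $|\mathbb U|=2$, with any $O_t$ and
    $K_t$.
  \item[(F4)] \emph{Acknowledgments only:} $O_t$ is constant and
    $K_t=\{1,\dots,t-1\}$, with any $\mathbb U$.
\end{enumerate}

\subsection{The performance measures and problem formulation}

Let $\lambda\colon\mathbb U\to[0,\infty)$ be non-decreasing with $\lambda(0)=0$,
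and let $M$ be positive semidefinite. For scalar sources we take $M=1$. The
transmission cost and the distortion at time $t$ are
\[
  P_t(f)=\EXP[\lambda(U_t)],\qquad
  D_t(f,g)=\EXP\bigl[(X_t-\hat X_t)^\TR M(X_t-\hat X_t)\bigr].
\]
Their sums over a finite horizon $t=1,\dots,T$ are denoted by $P(f)$ and
$D(f,g)$. The total cost $J(f,g)$ is the finite-horizon sum, the discounted sum,
or the upper limit of the time averages of $P_t+D_t$. Let $J^*$ be its infimum
over all strategies and $J^\circ$ its infimum over blind strategies.

\begin{problem}[Gain]\label{prob:gain}
  Bound $J^\circ/J^*$ uniformly over a class of systems.
\end{problem}

\begin{problem}[Power penalty]\label{prob:penalty}
  Call a pair of positive numbers $(\alpha,\gamma)$ \emph{achievable} for a
  class if, for every system in the class, every finite horizon and every
  strategy $(f,g)$, some blind strategy $(f',g')$ satisfies
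  \begin{equation}\label{eq:achievable}
    P(f')\le\alpha P(f)\quad\text{and}\quad D(f',g')\le\gamma D(f,g).
  \end{equation}
  Find the \emph{power penalty} of the class, which is the infimum of $\alpha$
  over achievable pairs, with $\inf\emptyset=\infty$.
\end{problem}

\section{Main results for systems with bounded gain}

\subsection{Estimation error and runs of lost slots}

Fix a time $t$ and a vector $c\in\reals^d$. For $1\le j\le t$ define
\[
  e=c^\TR(X_t-\hat X_t),\qquad \eta_j=c^\TR A^{t-j}W_j,\qquad
  \sigma_j^2=\EXP[\eta_j^2],\qquad
  q_j=\PR(R_j=\dots=R_t=0\mid\Theta).
\]
Since $M$ is a sum of matrices of the form $cc^\TR$, bounds on $\EXP[e^2]$ give
bounds on $D_t$.

Under a blind strategy, the reception pattern is a function of $(\Theta,\Omega)$.
Given these variables, the noise that entered after the last reception keeps its
prior law and is independent of the earlier noise. Therefore
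\begin{equation}\label{eq:blind}
  \EXP[e^2\mid\Theta,\Omega]\ge
  \sum_{j=1}^t\sigma_j^2\,\IND\{R_j=\dots=R_t=0\},
  \qquad\text{with equality for } g^\circ.
\end{equation}
In particular, a blind strategy that uses $g^\circ$ has
$\EXP[e^2\mid\Theta]=\sum_j\sigma_j^2q_j$. The next lemma says that, up to a
constant, no strategy can do better than replace $q_j$ by its cube.

\begin{lemma}\label{lem:key}
  Let $\gamma_3=81/(2\pi)<13$, and let $\gamma_k=(k-1)/(k-3)$ for integers
  $k\ge4$. For Gaussian noise, every strategy and every integer $k\ge3$,
  \begin{equation}\label{eq:key}
    \sum_{j=1}^t\sigma_j^2\,q_j^k\le\gamma_k\,\EXP[e^2\mid\Theta]
    \qquad\text{almost surely.}
  \end{equation}
  For log-concave noise, \eqref{eq:key} holds for $k=3$ with $81$ in place of
  $\gamma_3$.
\end{lemma}

The case $k=3$ follows from Hardy's inequality and the case $k\ge4$ from a
relative entropy argument. See Appendix~\ref{app:key}. The lemma allows any
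receiver, so it accounts for everything that can be inferred from silence.

\subsection{Blind strategies built from replicas}

Given a strategy $(f,g)$, let the transmitter simulate $k$ independent
fictitious sources and run $f$ on each of them against the real channel. It sends
the real $X_t$ at the largest of the $k$ power levels that these \emph{replicas}
request. A run of slots is then lost only if it is lost for every replica, which
has conditional probability $q_j^k$. The construction requires that the
transmitter can work out the acknowledgments that each replica would have
received.

\begin{theorem}\label{thm:three}
  Consider a system in class (F2) or (F3) with Gaussian noise. For every
  strategy $(f,g)$ and every integer $k\ge3$ there is a blind $f^\circ$ such
  that, for all $t$,
  \[
    P_t(f^\circ)\le k\,P_t(f),\qquad
    D_t(f^\circ,g^\circ)\le\gamma_k\,D_t(f,g).
  \]
  For log-concave noise, the same holds for $k=3$ with $81$ in place of
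  $\gamma_3$.
\end{theorem}

See Appendix~\ref{app:three} for the proof. Now let the seed choose three
replicas with probability $1/11$ and four replicas otherwise. The factor in
transmission cost is $(3+40)/11$, and the factor in distortion is less than
$(13+30)/11$. This gives the following answer to Problem~\ref{prob:gain}.

\begin{corollary}\label{cor:gain}
  For every system in class (F2) or (F3) with Gaussian noise, and for each of
  the finite-horizon, discounted and average cost criteria,
  \[
    J^*\le J^\circ\le\tfrac{43}{11}\,J^*.
  \]
\end{corollary}

\begin{remark}
  The constants do not depend on the dimension, the dynamics, the horizon, the
  power levels or the law of the channel. No stability or ergodicity assumption
  is used.
\end{remark}

\subsection{The factor three cannot be improved}

\begin{theorem}\label{thm:converse}
  Let $0<\alpha<3$ and $0<\gamma<\infty$. In each of the following settings
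  there are a finite horizon, an on--off system with a finite-state Markov
  channel, and a strategy $(f,g)$ with $P(f),D(f,g)\in(0,\infty)$, such that no
  blind strategy satisfies~\eqref{eq:achievable}.
  \begin{enumerate}
    \item The source is scalar and Gaussian. There is no side information and
      there are no acknowledgments.
    \item The source is two-dimensional and Gaussian. There is no side
      information, and every slot is acknowledged with one-step delay.
  \end{enumerate}
\end{theorem}

See Appendix~\ref{app:converse} for the proof. If we rescale $\lambda$ so that
$\alpha P(f)=\gamma D(f,g)$, we get $J^\circ/J^*\ge(1/\alpha+1/\gamma)^{-1}$.
Hence the best constant in Corollary~\ref{cor:gain} lies between $3$ and
$43/11$.

\subsection{Prompt state feedback}

Under (F1) the transmitter can compute, after each slot, the conditional
probability that a replica would have succeeded. It can then replace independent
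replicas by one systematic sample.

\begin{theorem}\label{thm:one}
  Consider a system in class (F1) with Gaussian noise. For every strategy
  $(f,g)$ and every $\alpha>1$ there is a blind $f^\circ$ such that, for all
  $t$,
  \[
    P_t(f^\circ)\le\alpha\,P_t(f),\qquad
    D_t(f^\circ,g^\circ)\le\frac{6\alpha^3}{\pi(\alpha-1)^2}\,D_t(f,g).
  \]
\end{theorem}

See Appendix~\ref{app:one} for the proof.

\section{Main results for power control with acknowledgments only}

In class (F4) the replica construction fails. A success at high power does not
tell the transmitter whether a lower power would have worked. To find out, it
must risk a loss. A blind transmitter then risks an error of typical size,
whereas an event-triggered transmitter can wait for a slot in which the error is
nearly zero.

\subsection{Three power levels}

\begin{theorem}\label{thm:infinite}
  For every $a\in\reals$ and every horizon $T$, there is a system in class (F4)
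  with a scalar Gaussian source of gain $a$, two channel states and three power
  levels (counting zero), for which $J^\circ/J^*\ge T^{2/3}/5$.
\end{theorem}

\begin{IEEEproof}
  Put $\delta=T^{-2/3}$ and let the noise variance be $\sigma^2=T/\delta$. The
  channel state is constant over the horizon. It is bad with probability
  $\delta$ and good otherwise. Let $\mathbb U=\{0,1,2\}$, $\lambda(1)=\delta$
  and $\lambda(2)=1$. Level $2$ always succeeds, and level $1$ succeeds exactly
  when the state is good.

  Fix the seed of a blind strategy. If it uses level $2$ throughout, it pays
  $T$. Otherwise, the first slot in which it uses a lower level is lost with
  probability at least $\delta$, and by~\eqref{eq:blind} its distortion is at
  least $\delta\sigma^2=T$. Thus $J^\circ\ge T$.

  An event-triggered transmitter uses level $2$ until the first slot with
  $|W_t|\le\sigma T^{-1/3}$, where it tries level $1$. It stays at level $1$ if
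  the trial succeeds and returns to level $2$ otherwise. The receiver uses
  $g^\circ$. Since $\PR(|W_t|\le\sigma x)\ge x/2$ for $0\le x\le1$, the expected
  wait is at most $2T^{1/3}$. The slots at level $1$ cost at most $\delta T$,
  and so, in expectation, do the slots after a failed trial. The distortion is
  at most $\delta\sigma^2T^{-2/3}=T^{1/3}$. Thus $J^*\le5T^{1/3}$.
\end{IEEEproof}

We can now solve Problem~\ref{prob:penalty}.

\begin{corollary}\label{cor:penalty}
  For Gaussian noise, the power penalty is $1$ for class (F1), $3$ for each of
  the classes (F2) and (F3), and $\infty$ for class (F4).
\end{corollary}

\begin{IEEEproof}
  The value $3$ follows from Theorems~\ref{thm:three} and~\ref{thm:converse}. An
  achievable pair gives $J^\circ\le\max(\alpha,\gamma)J^*$, so by
  Theorem~\ref{thm:infinite} there is none for (F4). For (F1),
  Theorem~\ref{thm:one} gives the upper bound. For the lower bound, take a
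  perfect on--off channel with $T=1$. Transmitting gives zero distortion, and a
  blind strategy with a smaller transmission cost has positive distortion.
\end{IEEEproof}

\subsection{Rayleigh block fading}

Consider a scalar source with gain $a$ and Gaussian noise of variance
$\sigma^2$. Let $\mathbb U=[0,\infty)$ and $\lambda(u)=u$. Time is divided into
blocks of $L$ slots. The fading gain $h$ is constant within a block and is
i.i.d.\ across blocks, with an exponential law of mean one. A packet sent at
level $u$ arrives if and only if $uh\ge1$.

\begin{theorem}\label{thm:rayleigh}
  Consider this system with feedback (F4) and the average cost criterion. For
  fixed $a\in\reals$ and $L\ge1$, as $\sigma\to\infty$,
  \begin{equation}\label{eq:rayleigh}
    J^\circ=\bigl(2+o(1)\bigr)\frac{\sigma}{\sqrt L},\qquad
    \bigl(2\sqrt{2/\pi}-o(1)\bigr)\frac{\sigma}{L}\le J^*\le
    \bigl(2\sqrt{10}+o(1)\bigr)\frac{\sigma}{L}.
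  \end{equation}
  Consequently, all limit points of $J^\circ/J^*$ lie in
  $[\sqrt{L/10},\sqrt{\pi L/2}]$. The lower bound on $J^*$ also holds with
  feedback (F1).
\end{theorem}

See Appendix~\ref{app:rayleigh} for the proof. The strategy behind the upper
bound lowers its power each time $|W_t|$ reaches a new minimum within the block.

\section{Discussions}

\subsection{Comparison with the results of \cite{CM} and \cite{DS,DSB}}

These papers identify the structure of optimal event-triggered strategies. The
model of~\cite{CM} has feedback (F1), and the models of~\cite{DS,DSB} are
on--off. For Gaussian noise and quadratic distortion,
Corollary~\ref{cor:gain} shows that the team-optimal cost in these models is
within a factor $43/11$ of the value of a single-agent problem. That problem
involves only the age of the last packet and the transmitter's knowledge of the
channel. The bound also holds for vector sources with general dynamics, where
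the rearrangement arguments of~\cite{LM,NBTV,Ren,CM} do not apply.

Theorem~\ref{thm:infinite} shows that the bound fails when the power control
of~\cite{CM} is combined with the hidden state of~\cite{DS,DSB}.
Theorem~\ref{thm:rayleigh} also measures the value of the state feedback assumed
in~\cite{CM}. In the regime of that theorem, removing it raises the optimal cost
by a factor of at most $\sqrt{5\pi}<4$, whatever the block length. It raises the
optimal blind cost by a factor of order $\sqrt L$.

\subsection{Comparison with the results of \cite{AB} and \cite{CLS}}

The factor three in these papers is a ratio of distortions for a Wiener process
or a random walk. The factor three in Corollary~\ref{cor:penalty} is a ratio of
transmission costs, and it comes from an exponent. The smallest second moment
that a standard Gaussian variable can have on an event of probability $q$ is of
order $q^3$. A blind transmitter therefore needs three independent attempts to
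match one attempt that fails only when little is at stake.

\subsection{Scope of the results}

Some condition on the noise is necessary. If $W_t=0$ with probability close to
one and the channel is perfect, an event-triggered strategy achieves zero
distortion while rarely transmitting, and a blind one cannot.

Theorem~\ref{thm:converse} is a worst-case statement. Its examples use strongly
unstable sources, Markov chains with many states, and a receiver that exploits
its knowledge of the state. We have not determined the best constant in
Corollary~\ref{cor:gain}. Nor have we determined the power penalty of scalar
on--off systems with prompt acknowledgments, beyond the upper bound of three.

\section{Conclusion}

For Gauss--Markov sources with quadratic distortion, over channels whose state
is unaffected by transmissions, the worst-case power penalty of ignoring the
source is one, three or infinite in the feedback classes studied here. When the
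transmitter can tell what feedback a weaker transmission would have produced,
event triggering gains less than a factor of four in total cost. With power
control and acknowledgments only, observing the source also makes it cheap to
learn the channel, and the gain has no uniform bound.

\appendices

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Fix the channel realization. All probabilities in this appendix are conditional
on it. By independence, this leaves the law of $(\Omega,W)$ unchanged. We may
assume that $\EXP[e^2]<\infty$.

Let $\mathcal F_j$ be the $\sigma$-field generated by $(\Omega,W_{1:j})$. Then
$U_j$, $R_j$ and $Y_j$ are $\mathcal F_j$-measurable. Let $\hat X_t^{(j)}$ be
the value of $g_t$ when $Y_{j:t}$ are all replaced by $\BLANK$, and put
\[
  m_j=c^\TR\bigl(A^{t-j+1}X_{j-1}-\hat X_t^{(j)}\bigr).
\]
This variable is $\mathcal F_{j-1}$-measurable, and
\begin{equation}\label{eq:decomp}
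  e=m_j+\eta_j+\dots+\eta_t\qquad\text{on }\{R_j=\dots=R_t=0\}.
\end{equation}

\subsection{The case $k=3$}

Let $v_j=\sigma_j^2+\dots+\sigma_t^2$ and $v_{t+1}=0$. Indices with $v_j=0$ do
not contribute to~\eqref{eq:key}, and we omit them. The sum
$\eta_j+\dots+\eta_t$ is independent of $m_j$. For Gaussian noise, its density
is at most $(2\pi v_j)^{-1/2}$. For log-concave noise, the sum is log-concave,
and its density is at most $v_j^{-1/2}$, because a log-concave density on
$\reals$ with unit variance is bounded by one~\cite[Lemma~5.5]{LV}. Put
$C=\sqrt{2/\pi}$ in the first case and $C=2$ in the second.
By~\eqref{eq:decomp},
\[
  q_j\le\PR(|e|>x)+Cx/\sqrt{v_j}\qquad\text{for all }x\ge0.
\]
Hence $q_j\le\psi(C/\sqrt{v_j})$, where
\[
  \psi(s)=\inf_{x\ge0}\bigl[\PR(|e|>x)+sx\bigr],\qquad s>0.
\]
The function $\psi$ is concave and non-decreasing, and $\psi(0+)=0$. So
$\psi(s)=\int_0^s\psi'$, where $\psi'$ is non-negative and non-increasing. By
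monotonicity of $\psi$ and the substitution $s=C/\sqrt v$,
\begin{equation}\label{eq:hardy}
  \sum_j\sigma_j^2q_j^3
  \le\sum_j(v_j-v_{j+1})\,\psi\Bigl(\frac C{\sqrt{v_j}}\Bigr)^3
  \le\int_0^\infty\psi\Bigl(\frac C{\sqrt v}\Bigr)^3dv
  =2C^2\int_0^\infty\Bigl(\frac{\psi(s)}s\Bigr)^3ds.
\end{equation}
Hardy's inequality with exponent three~\cite[Theorem~327]{HLP} states that the
last integral is at most $\frac{27}8\int_0^\infty\psi'(s)^3ds$.

On the other hand, the definition of $\psi$ gives
\[
  \PR(|e|>x)\ge\sup_{s>0}[\psi(s)-sx]=\int_0^\infty(\psi'(s)-x)_+\,ds.
\]
Multiplying by $2x$ and integrating over $x\ge0$, we obtain
$\EXP[e^2]\ge\frac13\int_0^\infty\psi'(s)^3ds$. Thus the left side
of~\eqref{eq:hardy} is at most $\frac{81}4C^2\,\EXP[e^2]$. The two values of $C$
give the constants $81/(2\pi)$ and $81$.

\subsection{The case $k\ge4$}

We use the chain rule for the relative entropy $\mathrm{KL}$ and the variational
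inequality
\begin{equation}\label{eq:gibbs}
  \mathrm{KL}(\nu\|\mu)+\int\phi\,d\nu\ge-\ln\int\exp(-\phi)\,d\mu,
\end{equation}
which holds for probability measures $\nu,\mu$ and every $\phi\ge0$; see
\cite{DE}. Put $\epsilon=2/(k-1)$ and $b=1-\epsilon=1/\gamma_k$.

Set $R_0=1$. For $1\le i\le j\le t+1$, let
\[
  B_{ij}=\{R_{i-1}=1,\ R_i=\dots=R_{j-1}=0\}\in\mathcal F_{j-1},
  \qquad B_i=B_{i,t+1}.
\]
For each $j\le t$, the events $B_{1j},\dots,B_{jj}$ partition the sample space,
and $q_j=\sum_{i\le j}\PR(B_i)$.

Fix $i\le t$ with $\PR(B_i)>0$ and let $\nu=\PR(\,\cdot\mid B_i)$. For
$i\le j\le t$, let $\kappa_j\ge0$ be the $\nu$-expectation of the relative
entropy of $\nu(W_j\in\cdot\mid\mathcal F_{j-1})$ with respect to the prior law
of $W_j$. On $\mathcal F_t$, the relative entropy of $\nu$ with respect to $\PR$
equals $-\ln\PR(B_i)$. On $\mathcal F_{j-1}$ it is at least $-\ln\PR(B_{ij})$,
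because $\nu(B_{ij})=1$. The chain rule therefore gives
\begin{equation}\label{eq:chain}
  \kappa_j+\dots+\kappa_t\le\ln\frac{\PR(B_{ij})}{\PR(B_i)}.
\end{equation}

For $i-1\le j\le t$, let $y_j=\EXP_\nu[(m_i+\eta_i+\dots+\eta_j)^2]$.
By~\eqref{eq:decomp}, $y_t=\EXP_\nu[e^2]$. All $y_j$ are finite, since $\nu$ has
a bounded density with respect to $\PR$. We claim that
\begin{equation}\label{eq:step}
  y_j\ge\exp\bigl(-(k-1)\kappa_j\bigr)\,(y_{j-1}+b\sigma_j^2),
  \qquad i\le j\le t.
\end{equation}
This is clear if $\sigma_j=0$. Otherwise $y_j>0$, because $\nu\ll\PR$, and by
scaling we may take $\sigma_j=1$. For a standard Gaussian $\eta$, real $x$ and
$z\ge1$,
\[
  -2\ln\EXP\exp\bigl(-\tfrac{z-1}2(x+\eta)^2\bigr)=\ln z+(1-1/z)x^2.
\]
Apply~\eqref{eq:gibbs} conditionally on $\mathcal F_{j-1}$ and average under
$\nu$. This gives
\[
  2\kappa_j+(z-1)y_j\ge\ln z+(1-1/z)y_{j-1}.
\]
Choose $z=1+\epsilon/y_j$ and put $w=(y_{j-1}+b)/(y_j+\epsilon)$. Then
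$(z-1)y_j=\epsilon$ and $(1-1/z)y_{j-1}=\epsilon w-b(1-1/z)$. Using
$1-1/z\le\ln z$ and $w-1\ge\ln w$, we get
\[
  2\kappa_j\ge\ln z-b(1-1/z)+\epsilon(w-1)\ge\epsilon\ln(zw)
  =\epsilon\ln\frac{y_{j-1}+b}{y_j},
\]
which is~\eqref{eq:step}.

Iterating~\eqref{eq:step} and using~\eqref{eq:chain},
\[
  \EXP[e^2\mid B_i]\ge b\sum_{j=i}^t\sigma_j^2
  \Bigl(\frac{\PR(B_i)}{\PR(B_{ij})}\Bigr)^{k-1}.
\]
Multiply by $\PR(B_i)$ and sum over $i$, reading $0/0$ as $0$. The $B_i$ are
disjoint, so
\[
  \EXP[e^2]\ge b\sum_{j=1}^t\sigma_j^2\sum_{i\le j}\PR(B_{ij})
  \Bigl(\frac{\PR(B_i)}{\PR(B_{ij})}\Bigr)^{k}
  \ge b\sum_{j=1}^t\sigma_j^2q_j^k.
\]
The last step is Jensen's inequality with weights $\PR(B_{ij})$, $i\le j$. This
proves the lemma.

\section{Proof of Theorem~\ref{thm:three}}\label{app:three}

\begin{lemma}\label{lem:reveal}
  In class (F2), consider a blind transmitter that is also told
  $(\xi_j)_{j\in K_t}$ at time $t$. There is an ordinary blind transmitter that
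  produces the same joint law of $(S,O,X,U,R)$.
\end{lemma}

\begin{IEEEproof}
  Add i.i.d.\ uniform variables $\zeta_j$ to the seed. With $p_j=p(S_j,U_j)$,
  define
  \[
    \tilde\xi_j=\begin{cases}
      p_j\zeta_j,&R_j=0,\\ p_j+(1-p_j)\zeta_j,&R_j=1.
    \end{cases}
  \]
  The ordinary transmitter can compute $\tilde\xi_j$ for $j\in K_t$, and it uses
  this in place of $\xi_j$. Given $(S,O,W)$, the original seed and
  $\tilde\xi_{1:j-1}$, the level $U_j$ is determined and $\tilde\xi_j$ is
  uniform on $(0,1)$. So $\tilde\xi$ is i.i.d.\ uniform and independent of
  $(S,O,W)$ and the original seed. Moreover, \eqref{eq:R} holds with $\tilde\xi$
  in place of $\xi$. The two systems thus obey the same equations with
  identically distributed inputs.
\end{IEEEproof}

Let the seed of $f^\circ$ contain $k$ independent copies $(W^i,\Omega^i)$ of
$(W,\Omega)$, and let $X^i$ be the source driven by $W^i$. Define
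\[
  U^i_t=f_t\bigl(X^i_{1:t},O_{1:t},(R^i_j)_{j\in K_t},\Omega^i\bigr),\qquad
  R^i_t=\IND\{\xi_t>p(S_t,U^i_t)\},\qquad U_t=\max_{i\le k}U^i_t.
\]
The transmitter must be able to compute $R^i_j$ for $j\in K_t$. In class (F2) it
knows $S_j$, and by Lemma~\ref{lem:reveal} we may assume that it knows $\xi_j$.
In class (F3), either $U^i_j=0$ and $R^i_j=0$, or $U^i_j=U_j$ and $R^i_j=R_j$.
So $f^\circ$ is a blind strategy in both cases.

Given $\Theta$, the replicas are independent, and each has the conditional law
of the original system under $f$. Since
$\lambda(U_t)\le\sum_i\lambda(U^i_t)$, we have $P_t(f^\circ)\le kP_t(f)$. Since
$p(s,\cdot)$ is non-increasing, $R_t=\max_iR^i_t$. Hence slots $j,\dots,t$ are
all lost under $f^\circ$ with conditional probability $q_j^k$, where $q_j$
refers to $f$. By~\eqref{eq:blind}, the conditional mean-square error of
$(f^\circ,g^\circ)$ in direction $c$ is $\sum_j\sigma_j^2q_j^k$. Apply
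Lemma~\ref{lem:key}, take expectations, and sum over the vectors $c$ in a
decomposition $M=\sum cc^\TR$.

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

In both parts, $\mathbb U=\{0,1\}$ and $\lambda(1)=1$. The channel draws one of
finitely many \emph{scenarios} at the start. The scenario marks each slot as good
or bad, and a transmitted packet arrives exactly when its slot is good. The pair
formed by the scenario and the time is the channel state, which is a
finite-state Markov chain. The receiver observes it and the transmitter does
not.

The horizon contains a \emph{window} of slots, divided into $m$ \emph{layers}.
For a blind strategy with a fixed seed, let $H$ be the set of window slots that
it uses if no packet in the window arrives. Call a layer \emph{thin} if it
contains at most two slots of $H$. The fraction of thin layers is at least
$1-|H|/(3m)$.

The estimates of $D(f,g)$ below are for $a\to\infty$ with the other parameters
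fixed. We use the following fact. If $\|A\|=a\ge1$ and the last reception up to
time $t$ was at time $\tau$, with $\tau=0$ if there was none, then the error of
$g^\circ$ has norm at most $a^{t-\tau-1}\sum_{j\le t}|W_j|$.

\subsection{Proof of Part 1)}

Let the source have gain $a$ and unit noise variance. Let $\mathcal Z$ consist
of $n$ equally spaced points from $-\ln n$ to $\ln n$. Let $Z_j$ be the point of
$\mathcal Z$ nearest to $W_j$, and put $\delta_n=\EXP[(W_1-Z_1)^2]$. Then
$\delta_n=O((\ln n)^2/n^2)$, so $n\delta_n\to0$ as $n\to\infty$.

\subsubsection{The channel}
Take $T=mn^2+2$. The window consists of slots $2,\dots,T-1$, labeled by triples
$(\ell,z,z')\in\{1,\dots,m\}\times\mathcal Z^2$, where $\ell$ is the layer. The
channel picks a layer $\ell$ uniformly. All other layers are bad, and so is slot
$T$. Independently, it picks one of two types.
\begin{itemize}
  \item Type I has probability $1-a^{-2}$. Slot $1$ is good. A function
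    $\omega\colon\mathcal Z\to\mathcal Z$ is drawn uniformly, and $(\ell,z,z')$
    is bad exactly when $z'=\omega(z)$.
  \item Type II has probability $a^{-2}$. Slot $1$ is bad. A point
    $b\in\mathcal Z$ is drawn uniformly, and $(\ell,z,z')$ is bad exactly when
    $z=b$.
\end{itemize}

\subsubsection{The event-triggered strategy}
The transmitter uses slot $1$ and the slot labeled $(Z_1,Z_2)$ in every layer.
This is causal, and $P(f)=m+1$. The receiver uses $g^\circ$, except at time $T$
if no window packet has arrived. It then estimates
$a^{T-1}W_1+a^{T-2}\omega(Z_1)$ in type~I, where it has received $X_1=W_1$, and
$a^{T-1}b$ in type~II.

Given the type, this exception has probability $1/n$ and is independent of the
source. In type~I it means that $\omega(Z_1)=Z_2$, and the leading term of the
error is $a^{T-2}(W_2-Z_2)$. In type~II it means that $b=Z_1$, and the leading
term is $a^{T-1}(W_1-Z_1)$. All remaining error terms have root mean square
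$O(a^{T-3})$ in type~I and $O(a^{T-2})$ in type~II. Hence
\[
  D(f,g)=a^{2T-4}\bigl(2\delta_n/n+o(1)\bigr).
\]

\subsubsection{Blind strategies}
Let $(f',g')$ be blind with $P(f')\le\alpha(m+1)$, so that
$\EXP|H|\le\alpha(m+1)$. Suppose that the channel picks a thin layer. If the
slots of $H$ in that layer have distinct labels $z$, then in type~I they are all
bad with probability at least $n^{-2}$. Slots $2,\dots,T$ are then lost, which
by~\eqref{eq:blind} costs at least $a^{2T-4}$. Otherwise there are two slots
with the same label $z$, and in type~II both are bad with probability $1/n$.
Slots $1,\dots,T$ are then lost, which costs at least $a^{2T-2}$. Therefore
\[
  D(f',g')\ge a^{2T-4}\,\frac{1-a^{-2}}{n^2}
  \Bigl(1-\frac{\alpha(m+1)}{3m}\Bigr).
\]
As $a\to\infty$ and then $m\to\infty$, the resulting lower bound on
$D(f',g')/D(f,g)$ tends to $(1-\alpha/3)/(2n\delta_n)$. This exceeds $\gamma$
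for large $n$.

\subsection{Proof of Part 2)}

In Part~1, an acknowledgment of slot $1$ would reveal the type. We replace the
two types by strips in the plane.

\subsubsection{The source and the strips}
For small $\epsilon>0$, put $\rho=\ln(1/\epsilon)$ and
$n=\lceil\pi\rho/\epsilon\rceil$, and let
\[
  \mathcal Z=\{z\in\epsilon\integers^2:|z|\le\rho\},\qquad
  \mathcal B=\epsilon\integers\cap[-\rho,\rho],\qquad N=m|\mathcal Z|.
\]
Let $W_t$ be standard Gaussian in $\reals^2$, let $A=aG$, where $G$ is the
rotation by $\pi/n$, and let $M=\operatorname{diag}(1,0)$. Let $Z$ be the point
of $\mathcal Z$ nearest to $W_1$. We have $|W_1-Z|^2\le\epsilon^2/2$ if
$|W_1|\le\rho-\epsilon$, and $|W_1-Z|\le|W_1|$ always. By the Gaussian tail
bound, $\EXP|W_1-Z|^2\le\epsilon^2$ when $\epsilon$ is small.

For $1\le i\le n$ put $c_i^\TR=(1,0)G^{N+i-1}$. For $b\in\mathcal B$, the
\emph{strip} $(i,b)$ is the set of $z\in\mathcal Z$ with
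$|c_i^\TR z-b|\le2\epsilon$. For each $i$, a point lies in at most five strips.
Moreover, any two points $z,z'\in\mathcal Z$ lie in a common strip. Indeed, the
lines spanned by the $c_i$ are equally spaced, so some $i$ has
$|c_i^\TR(z-z')|\le2\rho\cdot\pi/(2n)\le\epsilon$, and some $b\in\mathcal B$ is
within $\epsilon$ of $c_i^\TR z$.

\subsubsection{The channel}
Take $T=N+n$. The window consists of slots $1,\dots,N$, labeled by pairs
$(\ell,z)\in\{1,\dots,m\}\times\mathcal Z$. Scenario $(\ell,i,b)$ has probability
\[
  \frac{a^{1-2i}}{mn|\mathcal B|}.
\]
Its good slots are the slots $(\ell,z)$ with $z$ outside the strip $(i,b)$, and
the slots after time $N+i$. These probabilities sum to at most $1/a$. The
remaining probability goes to a default scenario, in which the whole window is
bad and all later slots are good.

\subsubsection{The event-triggered strategy}
The transmitter uses the slot labeled $Z$ in every layer and all slots after the
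window. Thus $P(f)=m+n$. The receiver uses $g^\circ$, except at time $N+i$ in
scenario $(\ell,i,b)$ if nothing has arrived. It then estimates the first
coordinate by $a^{N+i-1}b$. This happens exactly when $Z$ is in the strip. The
leading term of the error is then $a^{N+i-1}(c_i^\TR W_1-b)$, and
$|c_i^\TR W_1-b|\le2\epsilon+|W_1-Z|$. All remaining error terms have root mean
square $O(a^{N+i-2})$ in scenario $(\ell,i,b)$ and $O(a^{N-1})$ in the default
scenario. Since $\EXP[(2\epsilon+|W_1-Z|)^2]\le9\epsilon^2$,
\[
  D(f,g)\le a^{2N-1}\Bigl(\frac{45\epsilon^2}{|\mathcal B|}+o(1)\Bigr).
\]

\subsubsection{Blind strategies}
Let $(f',g')$ be blind with $P(f')\le\alpha(m+n)$. It uses all of $H$ in the
default scenario, so $(1-1/a)\EXP|H|\le\alpha(m+n)$. For each thin layer $\ell$,
some strip $(i,b)$ contains the labels of all slots of $H$ in that layer. In
scenario $(\ell,i,b)$ every slot of $H$ is bad. By induction on time, the
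transmitter then uses exactly $H$ in the window, and slots $1,\dots,N+i$ are
lost. By~\eqref{eq:blind}, this costs at least $a^{2(N+i-1)}$. Therefore
\[
  D(f',g')\ge\frac{a^{2N-1}}{n|\mathcal B|}
  \Bigl(1-\frac{\alpha(m+n)}{3m(1-1/a)}\Bigr).
\]
As $a\to\infty$ and then $m\to\infty$, the resulting lower bound on
$D(f',g')/D(f,g)$ tends to $(1-\alpha/3)/(45n\epsilon^2)$. This exceeds $\gamma$
for small $\epsilon$, because $n\epsilon^2\to0$.

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

By Lemma~\ref{lem:reveal}, we may assume that the blind transmitter knows
$(S_{0:t-1},\xi_{1:t-1})$ at time $t$. Under $f$, the conditional law of $U_t$
given $\Theta$ depends only on these variables. Let
$Q_t\colon(0,1)\to\mathbb U$ be its non-increasing quantile function, and let
$x_t=\PR(R_t=1\mid\Theta)$ under $f$. The blind transmitter knows $Q_t$ before
slot $t$ and $x_t$ after it. Since $p(s,\cdot)$ is non-increasing, the set of
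$y$ for which level $Q_t(y)$ succeeds is an interval with endpoints $0$ and
$x_t$.

Draw $\Phi_1$ uniformly from $[0,1/\alpha)$ and define $f^\circ$ by
\[
  U_t=Q_t(\Phi_t),\qquad \Phi_{t+1}=(\Phi_t-x_t)\bmod(1/\alpha).
\]
Given $\Theta$, every $\Phi_t$ is uniform on $[0,1/\alpha)$, so endpoints may be
ignored. The conditional transmission cost is
\[
  \alpha\int_0^{1/\alpha}\lambda(Q_t(y))\,dy
  \le\alpha\int_0^1\lambda(Q_t(y))\,dy,
\]
which gives $P_t(f^\circ)\le\alpha P_t(f)$.

Slot $t$ is lost exactly when $\Phi_t>x_t$, and then $\Phi_{t+1}=\Phi_t-x_t$. So
slots $j,\dots,t$ are all lost exactly when $\Phi_j>x_j+\dots+x_t$. By the union
bound, $x_j+\dots+x_t\ge1-q_j$, where $q_j$ refers to $f$. The conditional
probability of losing these slots under $f^\circ$ is therefore at most
\[
  \bigl(\alpha q_j-(\alpha-1)\bigr)_+\le\frac{4\alpha^3}{27(\alpha-1)^2}\,q_j^3.
\]
The last inequality follows by maximizing $(\alpha q-(\alpha-1))/q^3$ over
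$q>0$. Combining it with~\eqref{eq:blind} and the case $k=3$ of
Lemma~\ref{lem:key} proves the bound on the distortion.

\section{Proof of Theorem~\ref{thm:rayleigh}}\label{app:rayleigh}

We bound the expected cost of a block, uniformly over blocks. Dividing by $L$
then gives~\eqref{eq:rayleigh}. Slots are numbered $1,\dots,L$ within the block,
and $Z$ denotes a standard Gaussian variable.

\subsection{Lower bound for blind strategies}

Condition on the seed and on the channel in earlier blocks. Let $u$ be the
smallest of the $L$ levels that the transmitter uses if all its packets in the
block arrive. If $uh\ge1$, they do all arrive, at a cost of at least $Lu$.
Otherwise some slot is lost, which by~\eqref{eq:blind} costs at least
$\sigma^2$. For $u>0$, the expected cost is thus at least
\[
  Lu\exp(-1/u)+\sigma^2\bigl(1-\exp(-1/u)\bigr)
  \ge L(u-1)+\frac{\sigma^2}{u+1}\ge2\sigma\sqrt L-2L.
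\]
If $u=0$, the cost is at least $\sigma^2$, and the same bound holds.

\subsection{Lower bound for all strategies}

We count only the first slot of the block, and condition on the seed and on all
earlier blocks. Under (F1) or (F4), the level $U$ in this slot is then a
function of the noise $W=\sigma Z$. The required level $1/h$ is independent of
$W$ and has density $\varphi(r)=r^{-2}\exp(-1/r)$. If $1/h=r$ and $U<r$, the
error is $W-m(r)$ for some function $m$ determined by the receiver. Since
$\EXP[U]=\int_0^\infty\PR(U\ge r)\,dr$, the expected cost of the slot is at
least
\[
  \int_0^\infty\EXP\bigl[\IND\{U\ge r\}+\varphi(r)(W-m(r))^2\IND\{U<r\}\bigr]dr
  \ge\int_0^\infty\EXP\min\bigl(1,\varphi(r)W^2\bigr)\,dr.
\]
Here we used that $|W-m|$ is stochastically larger than $|W|$ for every constant
$m$. Substitute $r=\sigma x$. By monotone convergence, the last integral divided
by $\sigma$ tends to
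\[
  \int_0^\infty\EXP\min(1,Z^2/x^2)\,dx=2\,\EXP|Z|=2\sqrt{2/\pi}.
\]

\subsection{Upper bounds}

Let $v_1\ge\dots\ge v_L>0$ be \emph{nominal} levels, where $v_t$ is a function of
the noise $W_{1:t}$ of the current block, and put $v_0=\infty$. Suppose that
\begin{equation}\label{eq:rare}
  \EXP\min(1,1/v_L)=O(\sigma^{-2/3}).
\end{equation}
The transmitter uses the nominal levels until the first loss in the block, and
the \emph{fallback} level $\bar u=\sigma^{3/2}$ for the rest of the block. If
the last slot of a block is lost, it uses $\bar u$ throughout the next block.
The receiver uses $g^\circ$.

\subsubsection{Fallback slots}
Call a block \emph{deep} if $h<1/\bar u$. This has probability at most
$1/\bar u$. A fallback slot requires a nominal loss in the current or previous
block, or a deep previous block. By~\eqref{eq:rare} this has probability
$O(\sigma^{-2/3})$. So the expected fallback power per block is
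$O(\sigma^{5/6})$.

A fallback slot is lost only in a deep block. Let $N$ be the number of
consecutive deep blocks ending with the current one. It is independent of the
source, and $\PR(N\ge n)\le\bar u^{-n}$. A block that follows a loss and is not
deep is received in full. Hence the current run of losses has length at most
$(N+1)L$. The expected distortion due to a loss at the fallback level in any
given slot is therefore at most
\[
  \sigma^2\sum_{n\ge1}\bar u^{-n}\Bigl(\sum_{i=0}^{(n+1)L-1}|a|^i\Bigr)^2
  =O(\sigma^{1/2}).
\]

\subsubsection{Nominal slots}
The error just before a nominal slot is zero, so a loss in nominal slot $t$
causes the error $W_t$. Such a loss requires both $v_t<v_{t-1}$ and $h<1/v_t$.
The gain $h$ is independent of the noise, and $\PR(h<x)\le x$. So the expected
cost of a block, including its fallback slots, is at most
\begin{equation}\label{eq:block}
  \sum_{t=1}^L\EXP[v_t]
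  +\sum_{t=1}^L\EXP\Bigl[\frac{W_t^2}{v_t}\IND\{v_t<v_{t-1}\}\Bigr]+o(\sigma).
\end{equation}

\subsubsection{The blind choice}
The levels $v_t=\sigma/\sqrt L$ satisfy~\eqref{eq:rare}, and~\eqref{eq:block}
equals $2\sigma\sqrt L+o(\sigma)$.

\subsubsection{The event-triggered choice}
Let $F$ be the distribution function of $|Z|$. The variables
$V_t=F(|W_t|/\sigma)$ are i.i.d.\ uniform. Put
\[
  v_t=\theta\sigma\Bigl(\min_{j\le t}V_j\Bigr)^{3/2},\qquad\theta=\sqrt{5/2}.
\]
Condition~\eqref{eq:rare} holds, because its left side is at most
$L\int_0^1\min(1,x^{-3/2}/(\theta\sigma))\,dx\le3L(\theta\sigma)^{-2/3}$. The
first sum in~\eqref{eq:block} is at most
\[
  \theta\sigma\int_0^1\tfrac32x^{1/2}\sum_{t\ge1}(1-x)^t\,dx=2\theta\sigma.
\]
Given $V_t=x$, the event $v_t<v_{t-1}$ has probability $(1-x)^{t-1}$. So the
second sum is at most $(\sigma/\theta)\int_0^1F^{-1}(x)^2x^{-5/2}dx$. Comparing
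the Gaussian measures of a square and of its inscribed disc gives
$F(r)^2\ge1-\exp(-r^2/2)$, that is, $F^{-1}(x)^2\le-2\ln(1-x^2)$. Expanding the
logarithm,
\[
  \int_0^1F^{-1}(x)^2x^{-5/2}dx\le\sum_{i\ge1}\frac2{i(2i-3/2)}
  \le4+\sum_{i\ge2}\frac1{i(i-1)}=5.
\]
Thus~\eqref{eq:block} is at most
$(2\theta+5/\theta)\sigma+o(\sigma)=2\sqrt{10}\,\sigma+o(\sigma)$. This completes
the proof.

\end{document}
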